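# The Exact Particle Complexity of Particle Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle Mirror Descent (PMD) approximates a posterior by repeatedly sampling from a kernel density estimator and reweighting the samples with a small batch of data. Its authors gave a particle schedule for convergence in $KL$-divergence and asked whether it is optimal. We determine the number of particles that PMD needs, up to a constant factor. Consider a $\beta$-Hölder model on the $d$-dimensional torus, a kernel of order $r$, and batches of size $B$. Holding the error at $\varepsilon$ through $w=1/(B\varepsilon)$ iterations takes order $\varepsilon^{-1-d/(2\min\{\beta,r\})}\psi(w)$ particles per iteration, where $\psi(w)$ is of order $w$, $w\log w$ or $w^{d/r}$ according as $d<r$, $d=r$ or $d>r$. The lower bound covers all deterministic stepsizes and bandwidths, and a broad class of kernels attains it. Consequently, the published count $t^{2+d/\beta}$ can be reduced to $t^{2+d/(2\beta)}$ and no further. We also show that the published schedule misses its stated rate when $\beta\le r<2\beta$, and need not converge to the posterior when $r=\beta$.

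## 1 Introduction

Bayesian inference on large datasets calls for algorithms that read few data points at a time and can represent posteriors of any shape. Particle Mirror Descent, due to Dai, He, Dai and Song [4], meets both needs. It takes a stochastic mirror descent step over densities, and replaces the result by a weighted kernel density estimator (KDE) built from $m_t$ new particles.

Theorem 6 of [4] states an $O(1/t)$ rate in $KL$-divergence with $m_t\asymp t^{2+d/\beta}$. The rate $1/t$ is optimal for stochastic optimization, and the KDE bound used in the proof is optimal for density estimation. Whether their combination is optimal was left as an open question.

The answer depends on how the errors of successive KDE steps interact. Smoothing bias accumulates, while old sampling noise is damped by later smoothing. We quantify both effects and obtain the following results.

**Lower bound.** We bound the number of particles from below for every kernel of finite order and every deterministic schedule. Two data points suffice for the hard model.

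**Tightness.** An explicit schedule matches the bound up to a constant, including the logarithm at $d=r$. We prove that its iterates stay bounded away from zero with high probability, which [4] assumes.

**Correction.** For $\beta\le r<2\beta$, the worst-case rate of the published schedule is $t^{-2(1-\beta/r)}$. For $\beta=r=2$ and $d\ge5$, no choice of stepsizes and bandwidths makes the published particle count sufficient.

Our results concern the KDE version of PMD, on the torus so that boundary effects play no role. The fixed-particle version (Theorem 5 of [4]) is not affected. Proofs are in the appendix.

We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\hat f(k)=\int f(\theta)e^{-2\pi ik\cdot\theta}d\theta$. The space $C^\beta$ consists of functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$. Positive constants $c,C$ may change from line to line.

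## 2 Particle Mirror Descent on Hölder Models

### 2.1 Model and Algorithm

Given a prior $p$ on $\mathbb T^d$ and data $x_1,\dots,x_N$, let $f_n=\log p+N\log p(x_n|\cdot)$, defined up to an additive constant. The posterior is $q^*\propto e^{\bar f}$, where $\bar f=\frac1N\sum_nf_n$. The class $\mathcal M(\beta,L)$ contains the models with $\|\log p\|_{C^\beta}\le L$ and $\|f_n\|_{C^\beta}\le L$ for all $n$.

A *schedule* is a deterministic sequence of stepsizes $\gamma_t\in[0,1]$, bandwidths $h_t>0$, particle counts $m_t$ and batch sizes $B_t$. PMD starts at $\tilde q_1=p$. At iteration $t$ it draws $B_t$ indices uniformly with replacement. We write the average of the corresponding $f_n$ as $\bar f+\xi_t$. Independently, it draws $\theta_1,\dots,\theta_{m_t}$ i.i.d. from $\tilde q_t$ and sets
$$
\tilde q_{t+1}=\sum_{i=1}^{m_t}\alpha_iK_{h_t}(\cdot-\theta_i),\qquad \alpha_i\propto\tilde q_t(\theta_i)^{-\gamma_t}e^{\gamma_t(\bar f+\xi_t)(\theta_i)},\qquad\sum_i\alpha_i=1.\tag{1}
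$$
Here $K_h$ is the periodization of $h^{-d}K(\cdot/h)$. If an iterate is not a positive density, the run may continue by any rule.

### 2.2 Kernels and Accuracy

A kernel has *order* $r$ if $\int K=1$, $|K(z)|\le C(1+|z|)^{-d-r-1}$, its moments of degrees $1,\dots,r-1$ vanish, and some moment of degree $r$ does not. Every bounded, compactly supported kernel has a finite order.

We call $K$ *stable* if it is also a Schwartz function with $|\hat K(y)|\le1-c\min\{1,|y|^r\}$. The Gaussian is stable of order 2. Compactly supported stable kernels exist for every even $r$. Indeed, let $K_0$ be the self-convolution of a smooth, even, compactly supported density, and use the twicing construction [12], $\hat K=1-(1-\hat K_0)^{r/2}$.

**Definition.** Fix $\Delta>1$ and $p_0\in(0,1]$. A function is *in the band* if its values lie in $[\Delta^{-1},\Delta]$. A run is *$\varepsilon_t$-accurate* on a set $\mathcal T$ of iterations if there is an event $G$ with $\mathbb P(G)\ge p_0$ such that, for every $t\in\mathcal T$, the iterate $\tilde q_t$ is in the band on $G$ and
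$$\mathbb E[KL(q^*\|\tilde q_t)\mathbf 1_G]\le\varepsilon_t.$$

The band expresses the boundedness assumptions of [4]. They cannot hold almost surely for a compactly supported kernel with small bandwidth, since all particles may fall in one small ball. Our lower bounds allow any $p_0>0$, and our upper bounds reach any $p_0<1$.

## 3 Error Propagation

### 3.1 Inexact Prox-Mappings

Theorem 2 of [4] states that solving the prox problem to objective error $\epsilon$ gives
$$\mathbb E\,KL(q^*\|\tilde q_{t+1})\le\epsilon+(1-\gamma_t)\,\mathbb E\,KL(q^*\|\tilde q_t)+O(\gamma_t^2).$$
This recurrence fails. Take a uniform prior, a constant likelihood, and $q_x=1+x\cos2\pi\theta$ on $\mathbb T$. Let $\tilde q_t=q_x$, $\tilde q_{t+1}=q_{2x}$ and $\gamma_t=x^2$. The objective error is the divergence from $q_{2x}$ to the exact prox point, namely $x^2/4+O(x^3)$. The recurrence then reads $x^2\le x^2/2+O(x^3)$.

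The proof in [4] identifies an error $\epsilon$ in the objective with an error $\epsilon$ in the optimality condition, which loses a cross term of order $\sqrt{\epsilon\, KL}$. We therefore track the error as a function.

### 3.2 One-Step Decomposition

Let $u_t=\tilde q_t-q^*$, let $A_t$ be convolution with $K_{h_t}$, and let $\mathcal F_t$ be the history before iteration $t$. The exact prox point is the density $q_t^+\propto\tilde q_t^{1-\gamma_t}e^{\gamma_t(\bar f+\xi_t)}$. With $\omega_t=q_t^+/\tilde q_t$, define
$$
D_t=\tilde q_t\Big(\xi_t-\int\tilde q_t\xi_t\Big),\qquad\zeta_t=\frac1{m_t}\sum_i\omega_t(\theta_i)\delta_{\theta_i}-q_t^+,\qquad W_t=\frac1{m_t}\sum_i\omega_t(\theta_i).
$$
The data noise $D_t$ is centered given $\mathcal F_t$. The sampling noise $\zeta_t$ is centered given $\mathcal F_t$ and the batch.

**Lemma 1.** *If $\tilde q_t$ is in the band, then $c\le\omega_t\le C$, $|\omega_t-1|\le C\gamma_t$, $\mathbb E[(W_t-1)^2|\mathcal F_t]\le C\gamma_t^2/m_t$, and*
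$$
u_{t+1}=A_t\big[(1-\gamma_t)u_t+\gamma_tD_t+\zeta_t+\gamma_tR_t\big]+(A_t-I)q^*+(1-W_t)\tilde q_{t+1},\tag{2}
$$
*where $|R_t|\le C(e_t+\int e_t)$ pointwise, with $e_t=u_t^2+\gamma_t|\xi_t|$.*

## 4 Theoretical Guarantees

Throughout, $s=\min\{\beta,r\}$ and
$$
\psi(w)=\sum_{j=1}^w\Big(\frac wj\Big)^{d/r}\asymp\begin{cases}w,&d<r,\\ w\log w,&d=r,\\ w^{d/r},&d>r.\end{cases}
$$

Informally, this function arises from (2) as follows. Reducing the data noise to $\varepsilon$ requires a memory of $w=1/(B\varepsilon)$ iterations. In that time the smoothing builds up to the bandwidth $hw^{1/r}$, which must be at most $\varepsilon^{1/(2s)}$. Sampling noise injected $j$ iterations ago has been smoothed to the scale $hj^{1/r}$, so it contributes variance $1/(mh^dj^{d/r})$. Summing over $j\le w$ gives $m\asymp\varepsilon^{-1-d/(2s)}\psi(w)$.

### 4.1 Lower Bound for All Schedules

**Theorem 2 (Lower bound).** *Let $K$ have order $r$, and fix $\Lambda\ge1$. There are $c>0$ and $w_0$, depending only on $d,\beta,L,K,\Delta,p_0,\Lambda$, with the following property. Let $w\ge w_0$ and $B\ge1$ be integers, and put $\varepsilon=1/(wB)$. There is a model in $\mathcal M(\beta,L)$ with $N=2$ such that, for every $T$, every schedule that has $B_t\le B$ and is $\Lambda\varepsilon$-accurate on $[T,T+w]$ satisfies*
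$$
\frac1w\sum_{t=T}^{T+w-1}m_t\ \ge\ c\,\varepsilon^{-1-d/(2s)}\,\psi(w).
$$
*If $\beta\ge r$, the model is analytic and does not depend on $w$ or $B$.*

**Remark.** The factor $\varepsilon^{-1-d/(2s)}$ is the usual sample size of a single KDE, so $\psi(w)$ is the cost of iterating it. With batches of size $B$, an iteration evaluates $m_tB$ likelihood terms. Since $\psi(w)\ge w$, this averages at least $c\,\varepsilon^{-2-d/(2s)}$, however small the batch.

### 4.2 Matching Upper Bound

**Theorem 3 (Upper bound).** *Let $K$ be stable of order $r$, and let $\mu\ge0$, $p_0<1$ and $\Delta=2e^{2L}$. Put $B_t=\lceil t^\mu\rceil$, $\varepsilon_t=1/(tB_t)$ and*
$$
\gamma_t=\frac{2+\mu}{t+1+\mu},\qquad h_t=t^{-1/r}\varepsilon_t^{1/(2s)},\qquad m_t=\big\lceil\varepsilon_t^{-1-d/(2s)}\psi(t)\big\rceil.
$$
*After finitely many pairs $(h_t,m_t)$ are changed, PMD is $C\varepsilon_t$-accurate on $\{1,2,\dots\}$ for every model in $\mathcal M(\beta,L)$. Neither the changes nor $C$ depend on the model.*

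**Remark.** Theorem 2 with $T=w=t$ shows that this count is optimal. For single data points, the rate $O(1/t)$ therefore needs order $t^{1+d/(2s)}\psi(t)$ particles. The minimum over kernels is $t^{2+d/(2\beta)}$, attained when $r>\max\{d,\beta\}$. In terms of particles, the best rate is
$$KL\asymp m^{-2\beta/(4\beta+d)}.$$
The rate $m^{-1/2}$ announced in [4] is its limit as $\beta\to\infty$. No kernel of finite order sustains that limit, even on an analytic model.

### 4.3 Rate of the Published Schedule

**Theorem 4 (Published schedule).** *Let $K$ have order $r$ with $\beta\le r<2\beta$. Let $B_t=1$ and $\gamma_t\le2/(t+1)$. For some $\lambda>0$ and all large $t$, let $m_t=\lceil\lambda t^{2+d/\beta}\rceil$ and $h_t=m_t^{-1/(d+2\beta)}$.*

*(a) For each large $T$ there is a model in $\mathcal M(\beta,L)$ on which $\varepsilon$-accuracy on $[T,2T]$ forces $\varepsilon\ge cT^{-2(1-\beta/r)}$. If $r=\beta$, one model works for all $T$.*

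*(b) Suppose that $K$ is stable, $\gamma_t=2/(t+1)$, $p_0<1$, $\Delta=2e^{2L}$, and $\lambda$ is large. After finitely many $m_t$ are enlarged, PMD is $Ct^{-2(1-\beta/r)}$-accurate on $\{1,2,\dots\}$ for every model in the class.*

**Remark.** A symmetric, compactly supported probability kernel is $3/2$-valid in the sense of [4]. With $\beta=3/2$, part (a) gives error $t^{-1/2}$ where Theorem 6 of [4] states $t^{-1}$. With $\beta=r=2$, the bandwidth is the textbook choice $m_t^{-1/(d+4)}$, and the error does not tend to zero.

**Open question.** Theorem 2 requires accuracy throughout a window, as any guarantee valid at every iteration provides. We do not know the exact complexity when a schedule must be accurate at only one prescribed iteration, or when it may depend on the particles.

## 5 Related Work

**Relation to adaptive importance sampling.** Korba and Portier [9] and Bianchi et al. [1] prove almost sure convergence of kernel-based mirror descent schemes without assuming a lower bound on the iterates. Their schemes evaluate the full target and retain past particles. Chopin et al. [3] relate PMD to tempering. We know of no earlier lower bound on its particle count. The square-root effect of inexact prox steps is known in the Euclidean setting [11].

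**Relation to regularized particle filters.** Over-dispersion from repeated smoothing is classical [10]. The closest precedent for Theorem 4 is Carmier et al. [2]. For a linear Gaussian model with Monte Carlo error neglected, they show that regularized resampling leaves a persistent error, and they remove it by shrinking the bandwidth. Zhu et al. [14] prove that resampling bias grows linearly with the number of steps in a Brownian example. Theorem 2 treats data noise, smoothing and resampling jointly, over all schedules.

**Relation to branching systems.** The transition at $d=r$ parallels the clustering of critical branching populations in dimensions one and two [5, 6]. Our Lemma 7 is a variable-bandwidth analogue of stability estimates for convolution powers [13].

**Relation to oracle complexity.** Holzmüller and Bach [8] study arbitrary algorithms that query a smooth log-density. Our lower bound concerns the update (1), and does not restrict methods based on interpolation.

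**Summary of the comparison.** The table lists the results for $B_t=1$. With $\beta=r=2$, the published count $t^{2+d/2}$ is larger than necessary for $d\le3$ and insufficient for $d\ge5$.

| Setting | Particles for error $O(1/t)$ | Error with $m$ particles |
|---|---|---|
| Stated in [4] | $O(t^{2+d/\beta})$ | $m^{-\beta/(2\beta+d)}$ |
| Best kernel | $\Theta(t^{2+d/(2\beta)})$ | $m^{-2\beta/(4\beta+d)}$ |
| $r=2\le\beta$, $d=1$ | $\Theta(t^{9/4})$ | $m^{-4/9}$ |
| $r=2\le\beta$, $d=2$ | $\Theta(t^{5/2}\log t)$ | $(m/\log m)^{-2/5}$ |
| $r=2\le\beta$, $d\ge3$ | $\Theta(t^{1+3d/4})$ | $m^{-4/(3d+4)}$ |

## 6 Conclusion

The particle complexity of PMD is the sample size of one density estimate multiplied by a factor for repeated resampling. Attaining it requires a bandwidth smaller than the one that is optimal for a single step. The factor is smallest when the order of the kernel exceeds the dimension, even if the model has little smoothness.

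# Appendix

Let $\chi_t$ be the indicator that $\tilde q_t$ is in the band. Terms multiplied by $\chi_t$ are read as zero otherwise. In the band, $KL(q^*\|\tilde q_t)\asymp\|u_t\|_2^2$, because both densities are bounded above and below.

## A One-Step Decomposition

*Proof for Lemma 1.* The function $g=\xi_t-\log(\tilde q_t/q^*)$ is bounded by a constant, and $\omega_t=e^{\gamma_tg}/\int\tilde q_te^{\gamma_tg}$. This gives the bounds on $\omega_t$. The bound on $W_t$ follows since $\int\tilde q_t\omega_t=1$. Taylor expansion gives
$$
q_t^+=\tilde q_t+\gamma_t\tilde q_t\Big(g-\int\tilde q_tg\Big)+O\Big(\gamma_t^2g^2+\gamma_t^2\int g^2\Big).
$$
Moreover, $\tilde q_t\log(\tilde q_t/q^*)=u_t+O(u_t^2)$, $\int u_t=0$, and $g^2\le C(|\xi_t|+u_t^2)$. Hence $q_t^+=q^*+(1-\gamma_t)u_t+\gamma_tD_t+\gamma_tR_t$, with $R_t$ as stated. Finally, (1) says that
$$W_t\tilde q_{t+1}=A_t(q_t^++\zeta_t),\tag{3}$$
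and substitution gives (2). ∎

## B Analysis of the Lower Bound

### B.1 The Hard Model

The moment conditions give $|\hat K(y)-1|\le C|y|^r$ and $\hat K(y)=1+P(y)+o(|y|^r)$, where $P$ is a nonzero homogeneous polynomial of degree $r$. Choose $k_0\in\mathbb Z^d$ with $P(k_0)\ne0$, and then $\rho>0$ with
$$
|\hat K(xk_0)-1-P(k_0)x^r|\le\tfrac12|P(k_0)|x^r\qquad(0<x\le\rho).\tag{4}
$$
By the Riemann–Lebesgue lemma, there is an integer $\nu\ge2$ with $|\hat K(xk_0)|\le1/2$ for $x\ge\nu\rho$.

Let $\phi_j(\theta)=\cos(2\pi jk_0\cdot\theta)$. For an integer $J\ge1$, take the uniform prior and
$$
q^*=1+b_0\big[\phi_1+J^{-\beta}(\phi_J+\phi_{\nu J})\big],\qquad f_\pm=\log q^*\pm b_0\phi_1.\tag{5}
$$
Fix $b_0>0$ so small that $q^*\ge1/2$ and $\|f_\pm\|_{C^\beta}\le L$ for every $J$. This model is realized by two observed outcomes with likelihoods $\frac13e^{(f_\pm-L)/2}$ and a third, unobserved outcome.

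Here $\xi_t=\sigma_tb_0\phi_1$, where $\sigma_t$ is an average of $B_t$ independent random signs. Put $D^*=b_0q^*(\phi_1-\int q^*\phi_1)$. Then $\operatorname{Re}\hat D^*(k_0)=b_0\operatorname{Var}_{q^*}(\phi_1)\ge b_0/4$.

### B.2 Consequences of Accuracy

Assume that the run on (5) is $\Lambda\varepsilon$-accurate on $[T,T+w]$, with $\varepsilon$ below a small constant. No relation between $\varepsilon$ and $w$ is needed in this subsection. Write $\|X\|_G=(\mathbb E|X|^2\mathbf 1_G)^{1/2}$.

The event $G$ may depend on the noise, so we first find a block of iterations on which this dependence is weak. Let $\delta$ be small with $1/\delta$ an integer, and let $\ell=\lfloor\delta w\rfloor$. The martingale $Z_t=\mathbb P(G|\mathcal F_t)$ lies in $[0,1]$ and has orthogonal increments. Thus some block $\mathcal I=[T',T'+\ell)\subset[T,T+w)$ has $\mathbb E(Z_{T'+\ell}-Z_{T'})^2\le\delta$.

Set $Z=Z_{T'}$. For $\mathcal F_{T'+\ell}$-measurable $X\ge0$ and $t\in\mathcal I$,
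$$
\mathbb E[X\mathbf 1_G]\ge\mathbb E[XZ]-\sqrt{\delta\,\mathbb EX^2},\qquad\mathbb E[Z\chi_t]\ge\mathbb E[Z\mathbf 1_G]=\mathbb EZ^2\ge p_0^2.\tag{6}
$$
The next two lemmas hold for all sufficiently small $\delta$, with constants independent of $\delta$ and $J$.

**Lemma 5.** *For $t\in\mathcal I$, we have $z_t^2:=\gamma_t^2/B_t+1/m_t\le C\varepsilon$.*

*Proof.* Condition on $\mathcal F_t$ with $\chi_t=1$, and let $X=\sum_i\alpha_i\phi_1(\theta_i)$. All weights lie in $[c/m_t,C/m_t]$. By independence and orthogonal projection,
$$\operatorname{Var}X\ge\operatorname{Var}\mathbb E[X|\sigma_t]+m_t\operatorname{Var}\mathbb E[X|\theta_1].$$

Write $X=X_-+\alpha_1(\phi_1(\theta_1)-X_-)$, where $X_-\in[-1,1]$ is the weighted mean over the other particles (zero if $m_t=1$). For a small constant $c_1$, moving $\theta_1$ from $\{\phi_1\le-1+c_1\}$ to $\{\phi_1\ge1-c_1\}$ increases $X$ by at least $c/m_t$. Both sets have probability at least $c$. The second term is therefore at least $c/m_t$.

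The derivative of $X$ in $\sigma_t$ equals $\gamma_tb_0$ times the weighted sample variance of $\phi_1$. For $m_t\ge2$ its mean over the particles is at least $c\gamma_t$, so the first term is at least $c\gamma_t^2/B_t$. For $m_t=1$ the second term suffices. In both cases, $\operatorname{Var}X\ge cz_t^2$.

Changing one particle moves $X$ by at most $C/m_t$, and changing one datum moves it by at most $C\gamma_t/B_t$. McDiarmid's inequality gives $\mathbb E(X-\mathbb EX)^4\le Cz_t^4$. Applying the Paley–Zygmund inequality to the squared difference of two independent copies yields
$$\mathbb P(|X-x|\ge cz_t\mid\mathcal F_t)\ge c\qquad\text{for every real }x.$$
Apply (6) to $\chi_t\mathbf 1\{|X-x|\ge cz_t\}$. For small $\delta$, we obtain $\|X-x\|_G\ge cz_t$ for every deterministic $x$.

On the other hand, with $a=\hat K(h_tk_0)$, on $G$ we have
$$a\sum_i\alpha_ie^{-2\pi ik_0\cdot\theta_i}=\hat q^*(k_0)+\hat u_{t+1}(k_0).$$
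Since $\hat q^*(k_0)\ge b_0/2$ and $\|\hat u_{t+1}(k_0)\|_G\le C\sqrt\varepsilon$, it follows that $|a|\ge b_0/4$. Thus $x=\operatorname{Re}(\hat q^*(k_0)/a)$ satisfies $\|X-x\|_G\le C\sqrt\varepsilon$. ∎

On $G$, rewrite (2) as
$$
u_{t+1}-u_t=(A_t-I)q^*+A_t(\gamma_t\sigma_tD^*+\zeta_t)+(A_t-I)u_t+\gamma_tE_t,\tag{7}
$$
where
$$E_t=A_t(-u_t+D_t-\sigma_tD^*+R_t)+\gamma_t^{-1}(1-W_t)\tilde q_{t+1},$$
and $E_t=0$ if $\gamma_t=0$. Lemma 1 gives $\|E_t\|_2\le C(\|u_t\|_2+\gamma_t|\sigma_t|+|1-W_t|/\gamma_t)$ on $G$. Define $U_t(k)=\|\hat u_t(k)\|_G$ and $Y_t(k)=\|\hat E_t(k)\|_G$. Parseval's identity and Lemma 5 imply
$$
\sum_kU_t(k)^2\le C\varepsilon\quad(T\le t\le T+w),\qquad\sum_kY_t(k)^2\le C\varepsilon\quad(t\in\mathcal I).\tag{8}
$$

**Lemma 6.** *Let $k\ne0$, $[i,j)\subset\mathcal I$ and $a_t=\hat K(h_tk)$. With all sums over $t\in[i,j)$,*
$$
\begin{aligned}
&\Big|\hat q^*(k)\sum(a_t-1)\Big|+\bigg(\sum|a_t|^2\Big[\frac{\gamma_t^2|\hat D^*(k)|^2}{B_t}+\frac1{m_t}\Big]\bigg)^{1/2}\\
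&\qquad\le C\Big(U_i(k)+U_j(k)+\sum|a_t-1|U_t(k)+\sum\gamma_tY_t(k)\Big).
\end{aligned}\tag{9}
$$

*Proof.* Denote the left side by $V$, and set
$$X=\hat q^*(k)\sum(a_t-1)+\sum\chi_ta_t\big(\gamma_t\sigma_t\hat D^*(k)+\hat\zeta_t(k)\big).$$
By (7) and Minkowski's inequality, $\|X\|_G$ is at most the bracket on the right of (9). It remains to prove $\|X\|_G\ge cV$.

Given $\mathcal F_t$ and the batch, $\hat\zeta_t(k)$ is an average of $m_t$ bounded, centered i.i.d. variables. Each has variance
$$\int\tilde q_t\omega_t^2-|\hat q_t^+(k)|^2\ge1-(1-\inf q_t^+)^2\ge c.$$
Here we used that subtracting the constant $\inf q_t^+$ does not change $\hat q_t^+(k)$.

The random summands of $X$ are martingale differences, and their two parts are conditionally orthogonal. Let $V_t$ be the $t$-th term under the square root in (9). The $t$-th summand then has conditional variance at least $c\chi_tV_t$ and fourth moment at most $CV_t^2$.

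The variance bound and (6) give $\mathbb E[Z|X|^2]\ge cV^2$. Burkholder's inequality, in the form $\|\sum d_t\|_{L_4}^2\le C\sum\|d_t\|_{L_4}^2$ for martingale differences $d_t$, gives $\mathbb E|X|^4\le CV^4$. By (6) again, $\|X\|_G^2\ge(c-C\sqrt\delta)V^2$. ∎

### B.3 Proof for Theorem 2

Now let $\varepsilon=1/(wB)$. Take $J=1$ if $\beta\ge r$, and $J=\lfloor(C_1\sqrt\varepsilon)^{-1/\beta}\rfloor$ otherwise, where $C_1$ is a large constant. For large $w_0$, both choices satisfy $J\ge1$ and $J^{-\beta}\ge C_1\sqrt\varepsilon$. Write
$$\Gamma=\sum_{t\in\mathcal I}\gamma_t,\qquad H=\sum_{t\in\mathcal I}h_t^r,\qquad Q=\sum_{t\in\mathcal I}m_t.$$

**Step 1: each bandwidth is small.** Apply (9) to a single iteration with $k=\nu Jk_0$. By (8), $J^{-\beta}|a_t-1|\le C\sqrt\varepsilon$. For large $C_1$ this forces $|a_t|>1/2$, and hence $h_tJ<\rho$. Thus (4) applies at the frequencies $k=nk_0$ with $n\in\{1,J\}$, and gives
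$$
\Big|\sum_{\mathcal I}(a_t-1)\Big|\asymp\sum_{\mathcal I}|a_t-1|\asymp n^rH.\tag{10}
$$

**Step 2: the total stepsize and smoothing are bounded.** Apply (9) to $\mathcal I$ with $k=k_0$. Since $\sum_{\mathcal I}\gamma_t^2/B_t\ge\Gamma^2/(B\ell)\ge\varepsilon\Gamma^2/\delta$, we get
$$H+\Gamma\sqrt{\varepsilon/\delta}\le C\sqrt\varepsilon\,(1+H+\Gamma).$$
Fix $\delta$ small enough to absorb the term in $\Gamma$. The term in $H$ is absorbed for small $\varepsilon$. Therefore $\Gamma\le C$ and $H\le C\sqrt\varepsilon$.

If $\beta<r$, also apply (9) with $k=Jk_0$, which gives
$$J^{-\beta}\cdot J^rH\le C\sqrt\varepsilon\,(1+J^rH).$$
For large $C_1$, this implies $J^rH\le C$. In both cases,
$$\Gamma\le C,\qquad H\le C\varepsilon^{r/(2s)}.\tag{11}$$

**Step 3: sampling noise survives at many frequencies.** Define $\eta$ by $\eta^r=C_2\varepsilon^{r/(2s)}/\ell$, with $C_2$ large. To each $k\in\mathbb Z^d$ with $0<|k|\le1/\eta$, assign the length
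$$\ell_k=\big\lfloor\min\{\ell/2,\ (\eta|k|)^{-r}\}\big\rfloor\ge1.$$
There are at least $\ell/2$ intervals $[i,i+\ell_k)\subset\mathcal I$, and each iteration lies in at most $\ell_k$ of them. By Markov's inequality, at least $\ell/4$ of these intervals satisfy both
$$\sum h_t^r\le8\ell_kH/\ell\qquad\text{and}\qquad\sum m_t\le8\ell_kQ/\ell.$$

On such an interval, (11) gives $\sum|a_t-1|\le C|k|^r\sum h_t^r\le C/C_2\le1/2$. In particular, $|a_t|\ge1/2$. Also, $\sum1/m_t\ge\ell_k^2/\sum m_t\ge\ell_k\ell/(8Q)$. Squaring (9) and using Cauchy–Schwarz with $\Gamma\le C$, we obtain
$$
\frac{\ell_k\ell}Q\le C\Big(U_i(k)^2+U_{i+\ell_k}(k)^2+\sum|a_t-1|U_t(k)^2+\sum\gamma_tY_t(k)^2\Big).
$$
Sum this over the selected intervals, using $\ell_k|a_t-1|\le C(h_t/\eta)^r$:
$$
\frac{\ell_k\ell^2}Q\le C\sum_{t=T'}^{T'+\ell}U_t(k)^2+C\sum_{t\in\mathcal I}\Big[\Big(\frac{h_t}\eta\Big)^rU_t(k)^2+\ell\gamma_tY_t(k)^2\Big].
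$$
The coefficients on the right no longer depend on $k$. Summing over $k$ with (8) and (11) gives
$$\frac{\ell^2}Q\sum_k\ell_k\le C\varepsilon\,(\ell+H/\eta^r+\ell\Gamma)\le C\varepsilon\ell.$$

**Step 4: counting frequencies.** For $j\le\ell/2$, the radius $\eta^{-1}j^{-1/r}$ is at least $c\varepsilon^{-1/(2s)}\ge1$. Since $\ell\asymp w$,
$$
\sum_k\ell_k=\sum_{j\le\ell/2}\#\{k\ne0:|k|\le\eta^{-1}j^{-1/r}\}\ge c\eta^{-d}\sum_{j\le\ell/2}j^{-d/r}\ge c\,\varepsilon^{-d/(2s)}\psi(w).
$$
Hence $Q\ge c\,w\,\varepsilon^{-1-d/(2s)}\psi(w)$. ∎

## C Convergence Analysis for Stable Kernels

### C.1 Products of Smoothing Operators

**Lemma 7.** *Let $K$ be stable of order $r$. Let $P=A_j\cdots A_t$ have convolution kernel $\varphi$, and put $\tau=\sum_{i=j}^th_i^r$. Uniformly over the bandwidths and the number of factors,*
$$\|\varphi\|_1\le C,\qquad\|\varphi\|_\infty+\|\varphi\|_2^2\le C(1+\tau^{-d/r}),\qquad\|\nabla\varphi\|_\infty\le C(1+\tau^{-(d+1)/r}),$$
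*and $\|(P-I)g\|_\infty\le C\tau^{s/r}\|g\|_{C^\beta}$.*

*Proof.* Put $\lambda_i=h_i\tau^{-1/r}$, so that $\sum\lambda_i^r=1$. Then $\varphi$ is the periodization, at bandwidth $\tau^{1/r}$, of the kernel $F$ with $\hat F(y)=\prod_i\hat K(\lambda_iy)$.

For each $n$, stability and rapid decay give a $c_n>0$ with $|\hat K(y)|\le(1+c_n|y|^r)^{-n}$. For a multi-index $\mathbf a\ne0$, the vanishing moments give
$$\big|\partial^{\mathbf a}[\hat K(\lambda_iy)]\big|\le C_{\mathbf a,n}\,\lambda_i^r(1+|y|)^r(1+c_n\lambda_i^r|y|^r)^{-n}.$$
In Leibniz's rule, each differentiated factor contributes a weight $\lambda_i^r$, and these weights sum to one. Also, $\prod_i(1+c_n\lambda_i^r|y|^r)\ge1+c_n|y|^r$. Therefore
$$|\partial^{\mathbf a}\hat F(y)|\le C_{\mathbf a,n}(1+|y|)^{r|\mathbf a|}(1+c_n|y|^r)^{-n}.$$
Thus $F$ ranges over a bounded set of Schwartz functions, which proves the bounds on $\varphi$. Since $\int F=1$ and its moments of degrees $1,\dots,r-1$ vanish, Taylor's theorem gives the last bound. ∎

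### C.2 A General Convergence Result

**Proposition 8.** *Let $K$ be stable, $p_0<1$ and $\Delta=2e^{2L}$. Let $\gamma_t=\kappa/(t+\kappa-1)$ with $\kappa\ge2$, and $h_t\asymp t^{-a}$ with $a\ge1/r$. Define*
$$b_t=\sup_{i\ge t}(ih_i^r)^{s/r},\qquad S_t=\sum_{j\le t}j^{-d/r},\qquad v_t=\frac{S_t}{m_th_t^d}.$$
*Assume $v_t+1/(tB_t)=O(t^{-\alpha})$ with $1\le\alpha<\kappa$. Assume also $\lim b_t<b_*$, where $b_*>0$ is a constant depending only on $d,\beta,L,K,\kappa$.*

*Then there is a $t_0$ with the following property for all large $m_0$. Replace $(h_t,m_t)$ by $(m_0^{-1/(d+2\beta)},m_0)$ for $t<t_0$. For every model in $\mathcal M(\beta,L)$, all iterates are in the band on an event of probability at least $p_0$. If moreover $b_t^2=O(t^{-\alpha'})$ with $0\le\alpha'\le\alpha$, the run is $O(t^{-\alpha'})$-accurate, uniformly over the class.*

*Proof.* Constants $C$ depend only on $d,\beta,L,K,\kappa$. Primed constants may also depend on the schedule and on $p_0$. Let $\rho\le e^{-2L}/2$ be a small constant, chosen in terms of $C$ below.

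Put $P_{j,t}=A_j\cdots A_t$, $P_{t+1,t}=I$, $\tau_{j,t}=\sum_{i=j}^th_i^r$ and $\pi_{j,t}=\prod_{i=j+1}^t(1-\gamma_i)$. For $1\le j\le t$,
$$\pi_{j,t}\le C(j/t)^\kappa,\qquad\pi_{j,t}-\pi_{j-1,t}=\gamma_j\pi_{j,t},\qquad\sum_{j=1}^t\gamma_j\pi_{j,t}=1.$$
If $\tilde q_{t_0},\dots,\tilde q_t$ are in the band, iterating (2) gives
$$
u_{t+1}=\pi_{t_0-1,t}P_{t_0,t}u_{t_0}+\mathcal B_t+M_t+\sum_{j=t_0}^t\pi_{j,t}\big[\gamma_jP_{j,t}R_j+(1-W_j)P_{j+1,t}\tilde q_{j+1}\big],\tag{12}
$$
where the bias and the noise are
$$\mathcal B_t=\sum_{j=t_0}^t\pi_{j,t}(P_{j,t}-P_{j+1,t})q^*,\qquad M_t=\sum_{j=t_0}^t\pi_{j,t}\chi_jP_{j,t}(\gamma_jD_j+\zeta_j).$$

**Bias.** Summation by parts gives $\mathcal B_t=\sum_{j=1}^t\gamma_j\pi_{j,t}(P_{\max\{j,t_0\},t}-I)q^*$. For $j\ge t_0$, Lemma 7 gives
$$\|(P_{j,t}-I)q^*\|_\infty\le C\tau_{j,t}^{s/r}\le Cb_j\big(1+\log(t/j)\big).$$
Hence $\|\mathcal B_t\|_\infty\le Cb_{t_0}$. Under the additional hypothesis, $\|\mathcal B_t\|_\infty\le C't^{-\alpha'/2}$ as well.

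**Noise.** Let $n_j=\min\{j,t-j+1\}$. We have $\tau_{j,t}\ge c'n_jh_j^r$ and $n_jh_j^r\le C'$. Consequently,
$$
\sum_{j=t_0}^t\pi_{j,t}\frac{1+\tau_{j,t}^{-d/r}}{m_j}\le C'\sum_{j=1}^t\Big(\frac jt\Big)^\kappa j^{-\alpha}\,\frac{n_j^{-d/r}}{S_j}\le C't^{-\alpha}.\tag{13}
$$
For the last inequality, the ratio $n_j^{-d/r}/S_j$ is at most $1/j$ when $j\le t/2$, and its sum over $j>t/2$ is at most one.

Fix $t$ and $\theta$. Reveal each batch, followed by its particles one at a time. This writes $M_t(\theta)$ as a sum of martingale differences. By Lemma 7, the particle increments and their total conditional variance are bounded by a multiple of (13). The batch increments are at most $C/t$, with total conditional variance at most $C\sum_j\pi_{j,t}^2\gamma_j^2/B_j\le C't^{-\alpha}$. In particular,
$$\mathbb E\|M_t\|_2^2\le C't^{-\alpha}.\tag{14}$$

Freedman's inequality [7] bounds the probability of a deviation $x$ by $2\exp(-x^2/(2V+2bx/3))$, when the increments are at most $b$ in absolute value and the total conditional variance is at most $V$. It gives $\mathbb P(|M_t(\theta)|>\rho^2/2)\le2e^{-c't}$. By Lemma 7, the Lipschitz constant of $M_t$ is bounded by a fixed polynomial in $t$. A union bound over a grid gives
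$$\mathbb P(\|M_t\|_\infty>\rho^2)\le C't^{C'}e^{-c't}.$$
Since $m_t\ge c't^\alpha$, Hoeffding's inequality also gives $\mathbb P(\chi_t|W_t-1|>\rho^2\gamma_t)\le2e^{-c't}$. These bounds are summable, and their constants do not depend on $t_0$ or $m_0$.

**Initial phase.** Let $q_t$ be exact stochastic mirror descent, started at $p$ and driven by the same batches. Then
$$\log q_{t+1}=\bar f+\sum_{j\le t}\gamma_j\pi_{j,t}\xi_j+\text{const}.$$
Thus $e^{-2L}\le q_t\le e^{2L}$ and $\|q_t\|_{C^\beta}\le C$. The sum has pointwise variance at most $C/t$. By equicontinuity, $\|q_t-q^*\|_\infty\to0$ in probability.

Now fix $t_0$, let $m_0\to\infty$, and consider $t<t_0$ with $\tilde q_t$ in the band. Then $W_t\to1$ in probability. Since $m_0h_t^d$ is a positive power of $m_0$, Freedman's inequality and a grid also give $\|A_t\zeta_t\|_\infty\to0$ in probability. The prox map is Lipschitz on the band, so
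$$\|A_tq_t^+-q_{t+1}\|_\infty\le C\|\tilde q_t-q_t\|_\infty+Ch_t^s.$$
Induction with (3) shows that $\max_{t\le t_0}\|\tilde q_t-q_t\|_\infty\to0$ in probability. All these limits are uniform over the class.

**Staying in the band.** Choose $b_*$ small, then $t_0$ large, then $m_0$ large. The preceding estimates give an event $G$ of probability at least $p_0$ on which the iterates up to $t_0$ are in the band and, for all $t\ge t_0$,
$$\|u_{t_0}\|_\infty,\quad\|\mathcal B_t\|_\infty,\quad\|M_t\|_\infty,\quad\gamma_t,\quad\chi_t|W_t-1|/\gamma_t\ \le\ \rho^2.$$
Suppose that $\|u_j\|_\infty\le\rho$ for $t_0\le j\le t$. These iterates are in the band, and $\|R_j\|_\infty\le C\rho^2$. On $G$, equation (12) gives
$$\|u_{t+1}\|_\infty\le C\rho^2+\rho^2\|u_{t+1}\|_\infty.$$
For small $\rho$ this implies $\|u_{t+1}\|_\infty\le\rho$. By induction, all iterates are in the band on $G$.

**Rate.** Let $y_t=(\mathbb E\|u_t\|_2^2\mathbf 1_G)^{1/2}$. On $G$ we have $\|R_j\|_2\le C(\rho\|u_j\|_2+\gamma_j\|\xi_j\|_2)$ for $j\ge t_0$. Also, $\mathbb E\|\xi_j\|_2^2\le C/B_j$ and $\gamma_jB_j^{-1/2}+m_j^{-1/2}\le C'j^{-\alpha/2}$. Combining (12), (14), Lemma 1 and the bias bound gives
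$$y_{t+1}\le C't^{-\alpha'/2}+C\rho\sum_{j=t_0}^t\gamma_j\pi_{j,t}y_j.$$
Since $\alpha'<\kappa$, we have $\sum_j\gamma_j\pi_{j,t}j^{-\alpha'/2}\le C(t+1)^{-\alpha'/2}$. For small $\rho$, induction yields $y_t\le C't^{-\alpha'/2}$. The finitely many earlier iterates are covered by enlarging $C'$. ∎

*Proof for Theorem 3.* The schedule has $b_t=\sqrt{\varepsilon_t}$. Since $\psi(t)=t^{d/r}S_t$, it also has $v_t\le\varepsilon_t$. Apply Proposition 8 with $\kappa=2+\mu$ and $\alpha=\alpha'=1+\mu$. ∎

## D Analysis of the Published Schedule

*Proof for Theorem 4.* The schedule has $h_t\asymp t^{-1/\beta}$, and $s=\beta$.

(a) We may assume that $\varepsilon$ is below a small constant. Use the model (5) with $J=\lceil T^{1/\beta-1/r}\rceil$, and apply Appendix B.2 with $w=T$, $\Lambda=1$ and a fixed small $\delta$.

On the resulting block, $h_tJ\le CT^{-1/r}\le\rho$, with $\rho$ as in (4), and $J^r\sum_{\mathcal I}h_t^r\asymp1$. At $k=Jk_0$, inequality (4) therefore gives
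$$\Big|\sum_{\mathcal I}(a_t-1)\Big|\asymp\sum_{\mathcal I}|a_t-1|\asymp1.$$
Also, $\sum_{\mathcal I}\gamma_t\le2$. Thus (8) and (9) imply $J^{-\beta}\le C\sqrt\varepsilon$, that is, $\varepsilon\ge cT^{-2(1-\beta/r)}$. If $r=\beta$, then $J=1$ for every $T$.

(b) We have
$$v_t\le t\,m_t^{-2\beta/(d+2\beta)}=O(1/t),\qquad b_t\le\lambda^{-\beta/(d+2\beta)}\,t^{-(1-\beta/r)}$$
for all large $t$. For large $\lambda$, Proposition 8 applies with $\kappa=2$, $\alpha=1$ and $\alpha'=2(1-\beta/r)$. ∎
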